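# A Short Proof of Bayesian Consistency for Regression Models under a Supremum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the Xiang–Walker theorem on posterior consistency in the sup Hellinger metric for designed covariates. Each covering ball is given one explicit weight, fixed before the data are seen, after which every expectation factorizes. No conditioning, induction, convexity argument or test is needed, and there is no separate lemma for the denominator. Two examples settle how the constants in the original statement must be read.

*Keywords:* Bayesian nonparametrics, Posterior consistency, Fixed design, Hellinger ball, Square root summability

## 1. Introduction

This paper is about the proof of posterior consistency for regression with a replicated design. The responses $y_1,\dots,y_n$ are independent, with densities $f_0(\cdot|x_i)$. The covariates are non-random, and each of $N$ points $z_1,\dots,z_N$ is used $r=n/N$ times. A prior $\Pi$ on a class $\mathcal F$ of conditional densities gives the posterior

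$$\Pi^n(A)=\frac{I_A}{I_{\mathcal F}},\qquad I_A=\int_A R_n(f)\,\Pi(df),\qquad R_n(f)=\prod_{i=1}^n\frac{f(y_i|x_i)}{f_0(y_i|x_i)}.$$

The design, the class and the prior may all depend on $n$. Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}$ and

$$A_\epsilon=\Big\{f:\ \sup_x H(f(\cdot|x),f_0(\cdot|x))<\epsilon\Big\}.$$

Theorem 1 of Xiang and Walker (2013) states that $\Pi^n(A_\epsilon^c)\to0$ in probability under two conditions. One is a lower bound on the prior mass of a Kullback–Leibler neighborhood. The other is an upper bound on a sum of square roots of prior masses.

The use of square roots is due to Walker (2003, 2004). His method, which Xiang and Walker follow, restricts the posterior to a covering ball and forms its predictive density after each observation. Convexity keeps these random densities inside the ball, and conditional expectations are then iterated. The most concise version we know is in Choi and Ramamoorthi (2008, Lemma 3.6 and Theorem 7.1), where the iteration is an induction on $n$. Xing (2008) derives such bounds from convexity or from tests. These arguments are completed by a separate lower bound for $I_{\mathcal F}$, such as that of Ghosal et al. (2000). Kleijn and Zhao (2017) treat numerator and denominator together, using the minimax theorem and convex hulls of product measures.

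We keep Walker's square roots and replace the sequential argument by one application of the Cauchy–Schwarz inequality with an explicit weight. The ingredients have precedents. The weight interpolates between two root densities, as do the robust tests of Birgé (2013). At the midpoint, its reciprocal is an affine function of the statistic of Baraud and Birgé (2018). Bounding an affinity by means of a weight and a completed square appears in Baraud (2011). Applying Chebyshev's inequality to each $f$ before averaging over the prior follows Shen and Wasserman (2001). Our contribution is the short argument obtained by combining these ideas, together with the examples. No result from these papers is assumed.

Section 2 gives the assumptions and the only lemma. Section 3 proves the theorem. Section 4, which is not needed for the proof, examines the constants. Section 5 is a discussion.

## 2. Preliminaries

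Probabilities and expectations are taken under $f_0$. As usual, $f(y|x)$ is jointly measurable in $(f,y)$, and the subsets of $\mathcal F$ under consideration are measurable.

Let $K_l(f)$ and $V_l(f)$ be the first and second moments of $\log\{f_0(y|z_l)/f(y|z_l)\}$ when $y\sim f_0(\cdot|z_l)$. Take $\tilde\epsilon_n\to0$ with $a_n=n\tilde\epsilon_n^2\to\infty$. The first assumption is that, for some $C>0$ and all large $n$,

$$\Pi(B)\ge e^{-Ca_n},\qquad B=\{f:\ K_l(f)<\tilde\epsilon_n^2,\ V_l(f)<\tilde\epsilon_n^2\ \text{ for all } l\le N\}.\tag{1}$$

The posterior is then defined almost surely, since $\mathrm E I_{\mathcal F}\le1$ and $R_n(f)>0$ almost surely for each $f\in B$.

The second assumption is that $A_\epsilon^c$ is covered by countably many sets $A_{l,j}$, $l\le N$, for which there are densities $g_{l,j}$ with

$$H(f_0(\cdot|z_l),g_{l,j})\ge\epsilon_N,\qquad H(f(\cdot|z_l),g_{l,j})\le t\epsilon_N\quad\text{for all } f\in A_{l,j}.\tag{2}$$

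Here $\epsilon_N>0$ and $0<t<1$.

This is the cover used by Xiang and Walker. They assume that a discrepancy of $\epsilon$ at some $x$ forces a discrepancy of $\epsilon_N$ at some $z_l$. They then divide the densities discrepant at $z_l$ among balls of "size" $\epsilon_N/2$, centered more than $\epsilon_N$ from the truth. Thus $t=1/4$ if size means diameter, and $t=1/2$ if it means radius. We treat all $t$ at once.

The following lemma supplies the weight for a ball.

**Lemma 1.** *Let $p,g,q$ be densities with $H(p,g)\ge\eta$ and $H(q,g)\le t\eta$, where $0<t<1$. On $\{p>0\}$ put*

$$w=t+(1-t)\sqrt{g/p}.$$

*Then*

$$\int_{p>0}pw\ \int_{p>0}\frac qw\ \le\ e^{-(1-t)^2\eta^2}.$$

*Proof.* Let $h=H(p,g)$. The first integral equals $1-(1-t)h^2/2$. For the second, put $s=t\sqrt p+(1-t)\sqrt g$. Since $(\sqrt q-s)^2\ge0$,

$$\frac{tq}{w}\,\mathbf 1_{\{p>0\}}=q-(1-t)\sqrt g\,\frac qs\ \le\ q-(1-t)\sqrt g\,(2\sqrt q-s)$$

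where $s>0$. Where $s=0$, the inequality between the outer terms reads $0\le q$. Integrate, using $2\int\sqrt{gq}\ge2-t^2\eta^2$ and $\int s\sqrt g=1-th^2/2$, and divide by $t$:

$$\int_{p>0}\frac qw\le1+(1-t)(t\eta^2-h^2/2).$$

By $1+x\le e^x$, the product of the two integrals is at most $e^{(1-t)(t\eta^2-h^2)}$, and $h\ge\eta$. ∎

## 3. Consistency results

Fix $C_1>(C+1)/2$ and put $c=2C_1-C-1>0$. Let

$$\gamma=\frac{\Pi\{f\in B:\ R_n(f)\ge e^{-(1+c)a_n}\}}{\Pi(B)}.$$

By (1), $I_{\mathcal F}\ge\gamma e^{-2C_1a_n}$. Hence, for any set $A$,

$$\gamma\,\Pi^n(A)\le\min\{1,\ e^{2C_1a_n}I_A\}\le e^{C_1a_n}\sqrt{I_A}.$$

Summing over the cover gives

$$\Pi^n(A_\epsilon^c)\le 1-\gamma+\gamma\,\Pi^n(A_\epsilon^c)\le 1-\gamma+e^{C_1a_n}\sum_{l,j}\sqrt{I_{A_{l,j}}}.\tag{3}$$

It remains to take expectations.

For $f\in B$, the variable $-\log R_n(f)$ is a sum of independent terms, and its mean and variance are at most $a_n$. By Chebyshev's inequality, it exceeds $(1+c)a_n$ with probability at most $1/(c^2a_n)$. Averaging over $f\in B$,

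$$\mathrm E(1-\gamma)\le\frac1{c^2a_n}.\tag{4}$$

For $A=A_{l,j}$, take the weight $w$ of Lemma 1 with $p=f_0(\cdot|z_l)$, $g=g_{l,j}$ and $\eta=\epsilon_N$. Put $W=\prod_{i:\,x_i=z_l}w(y_i)$, which does not depend on $f$. By the Cauchy–Schwarz inequality and Tonelli's theorem,

$$\big(\mathrm E\sqrt{I_A}\big)^2\le \mathrm EW\cdot\mathrm E\frac{I_A}{W}=\int_A\mathrm EW\cdot\mathrm E\frac{R_n(f)}{W}\ \Pi(df)\le e^{-r(1-t)^2\epsilon_N^2}\,\Pi(A).\tag{5}$$

The last step uses independence. Each of the $r$ observations at $z_l$ contributes the product in Lemma 1, with $q=f(\cdot|z_l)$. Every other observation contributes $\mathrm E\{f(y_i|x_i)/f_0(y_i|x_i)\}\le1$.

Inserting (4) and (5) in (3) proves the main result.

**Theorem 1.** *Assume (1) and (2), and let $C_1>(C+1)/2$ and $\kappa\le(1-t)^2/2$. Put*

$$\Delta_n=e^{-n[-C_1\tilde\epsilon_n^2+\kappa\epsilon_N^2/N]}\sum_{l,j}\sqrt{\Pi(A_{l,j})}.$$

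*Then, for every $n$ at which the assumptions hold,*

$$\mathrm E\,\Pi^n(A_\epsilon^c)\le\frac1{(2C_1-C-1)^2\,n\tilde\epsilon_n^2}+\Delta_n.$$

*In particular, if $\Delta_n\to0$, then $\Pi^n(A_\epsilon^c)\to0$ in mean, and hence in probability.*

The proof uses nothing about $A_\epsilon^c$ except that it is covered. It therefore applies equally if that set is defined by a strict inequality.

Xiang and Walker print the condition $\Delta_n\to0$ with $\kappa=1/4$. Theorem 1 relates to their statement as follows.

* **Balls of diameter $\epsilon_N/2$.** Here $(1-t)^2/2=9/32>1/4$, so we obtain their theorem with the printed constant, and slightly more.
* **Balls of radius $\epsilon_N/2$.** Here we obtain $\kappa=1/8$. This is also what their argument yields: it passes from $H\ge\epsilon_N/2$ to $H^2/2\ge\epsilon_N^2/4$, where only $\epsilon_N^2/8$ follows. Proposition 1 shows that, on this reading, $1/4$ is false and $1/8$ is the best possible constant.
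* **The constant $C_1$.** They leave it unspecified. Their comparison of $e^{-C_1a_n}$ with $e^{-(C+1)a_n/2}$ calls for $C_1>(C+1)/2$. Proposition 2 shows that this range cannot be enlarged.

Their result for the predictive density $\widehat f(y|x)=\int f(y|x)\,\Pi^n(df)$ follows by the argument they give.

**Theorem 2.** *If $\Pi^n(A_\epsilon^c)\to0$ in probability for every $\epsilon>0$, then $H(\widehat f(\cdot|x),f_0(\cdot|x))\to0$ in probability for every $x$.*

*Proof.* By Jensen's inequality and $H^2\le2$,

$$H^2(\widehat f(\cdot|x),f_0(\cdot|x))\le\int H^2(f(\cdot|x),f_0(\cdot|x))\,\Pi^n(df)\le\epsilon^2+2\,\Pi^n(A_\epsilon^c).\qquad∎$$

## 4. Examples

This section shows that the two restrictions on the constants belong to the theorem and not to our proof. In both examples $f_0(\cdot|x)$ is uniform on $[0,1]$, $\epsilon_N=\epsilon$ is fixed, and $N$ and $r$ tend to infinity. The sets $A_{1,j}$ partition $A_\epsilon^c$, and their members and centers are all more than $\epsilon$ from the truth at $z_1$. So the covers have exactly the form required by Xiang and Walker.

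**Proposition 1.** *Let $t=1/2$. In each of the following cases there are priors satisfying (1), (2) and $\Delta_n\to0$ for which $\Pi^n(A_\epsilon^c)\to1$ in probability:*

*(a) $\kappa=1/4$, with any $C>0$ and $C_1>0$;*

*(b) any $\kappa>1/8$, with $C$ sufficiently large and $C_1=(C+2)/2$.*

**Proposition 2.** *Let $0<t<1$, $\kappa\ge0$, $C>0$ and $C_1\le(C+1)/2$. There are priors satisfying (1), (2) and $\Delta_n\to0$ for which $\Pi^n(A_\epsilon^c)$ does not tend to $0$ in probability.*

The constructions are given in the Appendix.

## 5. Discussion

The whole proof is Lemma 1 and displays (3)–(5). The difficulty in earlier proofs is that $\mathrm E\sqrt{I_A}$ involves the square root of a mixture, which does not factorize over the observations. Walker's method deals with this one observation at a time, through a density that changes with the data. In (5) the weight removes the square root in a single step. What remains is linear in the prior and factorizes for each $f$.

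This costs nothing. The exponent in (5) is the one the sequential argument gives, and Proposition 1 shows that the resulting constant is optimal at $t=1/2$. Similarly, (3) reduces the denominator to a tail bound for a single likelihood ratio, so the logarithm of a mixture never has to be estimated.

We have not revisited the normal regression illustration of Xiang and Walker, which is an application of the theorem to a particular prior.

## 6. Appendix

**Proof of Proposition 1.** Take $N=r\to\infty$. Fix an integer $b\ge100$ and let $\rho=1/b$. Let $S_j\subset[0,1]$ be the set of points whose $j$th digit in base $b$ is zero. Under the uniform law these sets are independent, each with probability $\rho$.

*The model.* With $\alpha=(1-\rho/4)/(1-\rho)$ and $j\ne k$, define densities on $[0,1]$ by

$$g_j=\frac{\mathbf 1_{S_j^c}}{1-\rho},\qquad f_{jk}(\cdot|z_1)=\alpha\,\mathbf 1_{S_j^c}+\frac b4\,\mathbf 1_{S_j\cap S_k}.$$

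Let $f_{jk}=f_0$ at all other covariate values. Writing $\phi(u)=2-2\sqrt{1-u}$, we have at $z_1$

$$H^2(g_j,f_0)=\phi(\rho),\qquad H^2(f_{jk},g_j)=\phi(\rho/4),\qquad H^2(f_{jk},f_0)\ge\rho\big(\tfrac54-\sqrt\rho\big)>\phi(\rho).$$

The last bound comes from integrating over $S_j$ only and from $\phi(\rho)\le1.01\rho$. By strict convexity of $\phi$, we can choose $\epsilon$ with $4\phi(\rho/4)<\epsilon^2<\phi(\rho)$.

*The prior.* Fix $v\in\{1/4,1/2\}$ and put $m=\lfloor v\rho r\rfloor$. Let $P_r$ and $Q_r$ be the probabilities of the value $m$ under $\mathrm{Bin}(r,\rho)$ and $\mathrm{Bin}(r,\rho/4)$ respectively, and let $M=\lceil r/P_r\rceil$. Give mass $Q_r/r^2$ to $f_0$. Spread the remaining mass evenly over the $f_{jk}$ with $1\le j\le M<k\le M+M'$, where $M'$ is chosen below. These points make up $\mathcal F$.

The sets $A_{1,j}=\{f_{jk}:M<k\le M+M'\}$ satisfy (2) with $t=1/2$. Define $a_n$ by $e^{-Ca_n}=Q_r/r^2$. Then $a_n\to\infty$ and $a_n=O(r)=o(n)$, so (1) holds.

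*Inconsistency.* The numbers of observations at $z_1$ falling in $S_1,\dots,S_M$ are independent $\mathrm{Bin}(r,\rho)$ variables. With probability at least $1-e^{-r}$, one of them equals $m$. Let $j$ be the first such index.

Given the first $M$ digits of the observations, the variables $R_n(f_{jk})$, $k>M$, are then independent with a common law that does not depend on those digits. Their mean is $\alpha^{r-m}4^{-m}=Q_r/P_r$. By the law of large numbers, we can choose $M'$ so that their average exceeds $Q_r/(2P_r)$ with conditional probability at least $1-1/r$. On this event, for $r\ge2$,

$$I_{A_\epsilon^c}\ge\frac1{2M}\cdot\frac{Q_r}{2P_r}\ge\frac{Q_r}{8r},\qquad\text{whereas}\qquad I_{A_\epsilon}=\frac{Q_r}{r^2}.$$

Hence $\Pi^n(A_\epsilon^c)\to1$ in probability.

*The condition $\Delta_n\to0$.* We have $\sum_j\sqrt{\Pi(A_{1,j})}\le\sqrt M$. Let $\rho\,d_\rho(v,u)$ be the Kullback–Leibler divergence of the Bernoulli law with mean $v\rho$ from that with mean $u\rho$. Stirling's formula gives

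$$\limsup_{r\to\infty}\frac{\log\Delta_n}{r\rho}\le\frac{C_1}{C}\,d_\rho(v,\tfrac14)+\frac12\,d_\rho(v,1)-\kappa\,\frac{\epsilon^2}{\rho}.\tag{6}$$

As $b\to\infty$, we have $\epsilon^2/\rho\to1$ and $d_\rho(v,u)\to v\log(v/u)-v+u$.

In case (a) take $v=1/4$. The right side of (6) tends to

$$\frac{3-\log4}{8}-\frac14<0.$$

In case (b) take $v=1/2$. It tends to

$$\frac18+\frac{2\log2-1}{4C}-\kappa,$$

which is negative for large $C$. In either case, a sufficiently large fixed $b$ gives $\Delta_n\to0$. ∎

**Proof of Proposition 2.** Take $r\to\infty$, $N=r^3$, $n=r^4$, $\tilde\epsilon_n^2=1/r$ and $\epsilon=1/2$, so that $a_n=r^3$. For $\lambda\ge\mu^2/2$, let $q_{\lambda,\mu}$ be the density equal to $e^{-\lambda+\mu}$ on $[0,\frac12]$, to $e^{-\lambda-\mu}$ on $(\frac12,1]$, and to $1-e^{-\lambda}\cosh\mu$ on $(1,2]$. For large $r$, let $\mathcal F$ have three members:

* $f_1(\cdot|x)=q_{\lambda,\mu}$ for all $x$, where $\lambda=1/r-1/n$ and $\mu=1/(2\sqrt r)$, with prior mass $e^{-Ca_n}$;
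* $f_2$, uniform on $[0,2]$ at $z_1$ and equal to $f_0$ elsewhere, with prior mass $e^{-(C+1)a_n-r}$;
* $f_3(\cdot|x)=q_{1/5,\,0}$ for all $x$, with the remaining mass.

Since $K_l(f_1)=\lambda<1/r$ and $V_l(f_1)=\lambda^2+\mu^2<1/r$, condition (1) holds. The squared sup distances of $f_1,f_2,f_3$ from $f_0$ are respectively $o(1)$, $2-\sqrt2$ and $2-2e^{-1/10}<1/4$. So $A_\epsilon^c=\{f_2\}$, and this single set satisfies (2) with center $f_2(\cdot|z_1)$. Moreover $\Delta_n\le e^{-r/2}\to0$.

Let $Z_n$ be the number of observations in $[0,\frac12]$ minus the number in $(\frac12,1]$. Then

$$I_{\{f_1\}}=e^{-(C+1)a_n+1+\mu Z_n},\qquad I_{\{f_2\}}=e^{-(C+1)a_n}(2e)^{-r},\qquad I_{\{f_3\}}\le e^{-n/5}.$$

By the central limit theorem, $\mathrm P(Z_n\le-\sqrt n)$ has a positive limit. On this event $\mu Z_n\le-r^{3/2}/2$, so $\Pi^n(\{f_2\})\ge1-o(1)$. ∎

## References

Baraud, Y., 2011. Estimator selection with respect to Hellinger-type risks. Probab. Theory Related Fields 151, 353–401.

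Baraud, Y., Birgé, L., 2018. Rho-estimators revisited: general theory and applications. Ann. Statist. 46, 3767–3804.

Birgé, L., 2013. Robust tests for model selection. IMS Collections 9, 47–64.

Choi, T., Ramamoorthi, R. V., 2008. Remarks on consistency of posterior distributions. IMS Collections 3, 170–186.

Ghosal, S., Ghosh, J. K., van der Vaart, A. W., 2000. Convergence rates of posterior distributions. Ann. Statist. 28, 500–531.

Kleijn, B. J. K., Zhao, Y. Y., 2017. Criteria for posterior consistency and convergence at a rate. arXiv:1308.1263.

Shen, X., Wasserman, L., 2001. Rates of convergence of posterior distributions. Ann. Statist. 29, 687–714.

Walker, S. G., 2003. On sufficient conditions for Bayesian consistency. Biometrika 90, 482–488.

Walker, S. G., 2004. New approaches to Bayesian consistency. Ann. Statist. 32, 2028–2043.

Xiang, F., Walker, S. G., 2013. Bayesian consistency for regression models under a supremum distance. J. Statist. Plann. Inference 143, 468–478.

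Xing, Y., 2008. Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.
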